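# Linear size complexes for density landscapes with moving kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a filtered simplicial complex interleaved with the superlevel sets of a kernel density estimator in which each of the $N$ data points has its own weight, bandwidth and covariance matrix, the matrices having bounded condition number. The total number of simplices is $O(N)$, with a constant independent of the ambient dimension and of the positions of the points. For kernels with power law tails no density cutoff is needed. For every other convex profile, including the Gaussian, the result holds above a cutoff, and we determine exactly which profiles require one.

## 1 Introduction

Consider a point cloud $\mathcal D=\{x_1,\dots,x_N\}\subset\mathbb R^m$ in which every point carries its own kernel, giving the density estimator

$$f(x)=\sum_{i=1}^N k_i(s_i(x)),\qquad s_i(x)=(x-x_i)^TQ_i(x-x_i).\tag{1}$$

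Here $Q_i$ is positive definite. Each $k_i:[0,\infty)\to[0,\infty)$ is a *profile*, meaning that it is continuous, convex, positive at $0$, and tends to $0$ at infinity. We write $\mathcal L(a)=f^{-1}[e^{-a},\infty)$. Given $0<\epsilon\le1$, we look for a small filtered complex $X$ with an interleaving

$$H_*(X(a))\to H_*(\mathcal L(a))\to H_*(X(a+\epsilon)).\tag{2}$$

Carlsson and Carlsson [7, Theorem A] obtained (2) from a weighted alpha complex, for Gaussian kernels with one common covariance and for $e^{-a}$ above a cutoff $d_0>0$. Their complex is finite by a packing argument, which gives a bound exponential in $m$. They name data with a varying metric as a direction for further work. The later papers [8, 10, 9] give exact continuous models of superlevel sets for Gaussian, spherical and Kullback–Leibler kernels. In [9] it is pointed out that the earlier arguments depend on the particular kernel, and that it is unclear how to extend them to moving kernels on $\mathbb R^m$.

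Other approaches restrict either the accuracy or the dimension. Phillips, Wang and Zheng [19] approximate the Gaussian kernel distance up to a fixed factor by a power distance, for which Boissonnat and Dutta [4] give a dimension reduction. Approximations of linear size are known for the Rips and Čech filtrations [20, 11], the distance to a measure [5], and the multicover bifiltration [1], with constants exponential in the ambient or doubling dimension. For the Rips filtration, McCabe [17] shows that linear size is impossible without some such restriction. Our bounds require no assumption on dimension.

For an integer $p\ge3$, say that a profile has *order $p$* if

$$k(s)=\int_s^\infty\lambda(t)\,dt,$$

where $\lambda$ is positive and nonincreasing and $t^{p/2}\lambda(t)$ is nondecreasing. The order is unchanged by rescaling $k$ or its argument. The Student profile $(1+s)^{-\beta}$ has order $\lceil2\beta+2\rceil$, so the Cauchy profile has order $4$. For such profiles the construction has four steps.

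1. Select $O(N)$ balls at different scales, called landmarks. On each one, replace $f$ by a smaller function in which the finer scales have been flattened.
2. Give each ball a lifetime, and form the nerve $\mathcal N$ of the resulting cylinders. For suitable radii its low dimensional skeleton has linear size.
3. Deform each intersection of balls, by a constrained mean shift, into a convex core whose covering number does not depend on $m$.
4. On small pieces of the cores, approximate the density by a maximum of concave functions. Their superlevel sets, placed over the open stars of $\mathcal N$, form a good cover. The complex $X$ is part of its nerve.

Throughout, $\kappa$ is an integer bounding the condition number of each $Q_i$, and $C$ denotes an absolute constant. The overall sizes of different $Q_i$ need not be comparable, so the bandwidths are unrestricted.

**Theorem A.** *Suppose that every $k_i$ has order $p$, and let $q=p\kappa$. There is a filtered complex $X$ of dimension at most $q+1$, with at most*

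$$\exp(q^C)\,\epsilon^{-(q+2)^2/2}\,N$$

*simplices in total, for which (2) is an interleaving for all $a\in\mathbb R$. The first map in (2) is induced by a piecewise linear map $\phi:|X|\to\mathbb R^m$.*

Linear growth is optimal, since widely separated points produce $N$ components. The next result contains the setting of [7] as a special case.

**Theorem B.** *Let $k$ be any profile with $k(0)=1$, let $k_i=a_ik$ with $a_i>0$ and $\sum a_i=1$, and let $0<d_0\le1$. There is a filtered complex with at most $c(k,\kappa,\epsilon,d_0)N$ simplices for which (2) is an interleaving for $a\le-\log d_0$. For the Gaussian profile one may take*

$$c=\exp\big((\kappa\log(12/\epsilon d_0))^C\big).$$

Finally, call $k$ *doubling* if $k(s)\le Dk(2s)$ for some $D$ and all $s$.

**Theorem C.** *Let $k$ be a profile and $k_i=a_ik$ with $a_i>0$.*

1. *If $k$ is doubling, then (2) can be achieved for all $a\in\mathbb R$ with $c(k,\kappa,\epsilon)N$ simplices.*
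2. *Otherwise, for every $\epsilon$ and every $N\ge5$, there is a point cloud with $a_i=1$ and $Q_i=I$ for which this requires at least $2^{N-1}/N$ simplices.*

Theorem A is proved in Section 3. Section 4 proves the other two theorems and shows that the bound on condition numbers cannot be dropped from Theorem A.

## 2 Notation and preliminaries

We collect the facts about kernels, persistence and covering numbers that are used below.

### 2.1 Kernels of finite order

Until Section 4, all profiles have order $p$. For $t\ge1$ the definition gives

$$t^{-p}\lambda(s)\le\lambda(t^2s)\le\lambda(s),\qquad k(t^2s)\ge t^{-p}k(s),\qquad k(s)\ge 2s\lambda(s)/p.\tag{3}$$

It also shows that $\lambda$ is locally Lipschitz on $(0,\infty)$, with $0\le2sk''(s)\le p\lambda(s)$ almost everywhere.

After absorbing a scalar into $k_i$, we assume that $I\preceq Q_i\preceq\kappa I$. Then $r_i=\sqrt{s_i}$ is $\sqrt\kappa$-Lipschitz, and

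$$\|x-x_i\|\le r_i(x)\le\sqrt\kappa\,\|x-x_i\|,\qquad\|Q_i(x-x_i)\|\le\sqrt\kappa\,r_i(x).$$

**Definition 2.1.** For $j\in\mathbb Z$, the *truncation* of $f$ at scale $j$ is

$$f^j(x)=\sum_ik_i^j(s_i(x)),\qquad k_i^j(s)=\int_s^\infty\lambda_i(\max(t,4^{j-1}))\,dt.$$

We set $f^{-\infty}=f$.

Thus $k_i^j$ agrees with $k_i$ to the right of $4^{j-1}$ and follows the tangent line to the left. It again has order $p$. The functions $f^j$ decrease with $j$, and converge uniformly to $f$ as $j\to-\infty$. When a finite $j$ is understood, we write

$$\hat r_i=\max(r_i,2^{j-1}),\qquad\hat\lambda_i(x)=\lambda_i(\hat r_i(x)^2),\qquad W(x)=\sum_i\hat\lambda_i(x).$$

### 2.2 Interleavings and nerves

Homology is singular, with coefficients in a fixed field. A filtered complex is a finite simplicial complex with a weight function $w$ whose sublevel sets $X(a)=w^{-1}(-\infty,a]$ are subcomplexes. For a family of sets $\{E_v\}$ we write $E_\sigma=\bigcap_{v\in\sigma}E_v$.

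**Definition 2.2.** A morphism $V\to V'$ of persistence modules is an *$\epsilon$-interleaving* if there are maps $V'(a)\to V(a+\epsilon)$, commuting with the persistence maps, such that both composites are persistence maps. A module is *$\delta$-trivial* if every map $V(a)\to V(a+\delta)$ is zero.

This is the meaning of (2). For its consequences for barcodes, see [12]. The parameters of interleavings add under composition. A morphism with $\delta$-trivial kernel and cokernel is a $2\delta$-interleaving: shift an element of $V'(a)$ by $\delta$, choose a preimage, and shift by $\delta$ again, which removes the dependence on the choice.

We use the following form of the nerve theorem [3]. Suppose that a finite open cover of a metric space has all nonempty intersections contractible. Then the map to the nerve given by a partition of unity is a homotopy equivalence, and it commutes up to homotopy with enlarging the sets of the cover. Finite families of closed balls also have the homology of their nerves, naturally with respect to increasing the radii.

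The next lemma follows the spectral sequence argument of Govc and Skraba [14].

**Lemma 2.1.** *Let $A(a)\subset E(a)$ be increasing families of spaces, with finite increasing open covers $A_v(a)\subset E_v(a)$. Suppose that $H_*(E_\sigma,A_\sigma)$ is $\delta$-trivial whenever $\sigma$ has at most $q+2$ elements. Then $H_d(A)\to H_d(E)$ is a $2(q+2)\delta$-interleaving for $d\le q$.*

*Proof.* The quotient of the two Mayer–Vietoris double complexes gives a spectral sequence, natural in $a$, which converges to $H_*(E(a),A(a))$. Column $r$ of its first page is $\bigoplus_{\dim\sigma=r}H_*(E_\sigma(a),A_\sigma(a))$. For $d\le q+1$, the module $H_d(E,A)$ therefore has a filtration with $d+1$ quotients, each of them $\delta$-trivial. Hence it is $(q+2)\delta$-trivial. By the long exact sequence, so are the kernel and cokernel of $H_d(A)\to H_d(E)$ for $d\le q$. □

### 2.3 Covering numbers

A *$\theta$-net* for a set is a finite collection of points that comes within distance $\theta$ of each of its elements. We use two standard estimates; see [22, Section 7.4 and the opening chapter].

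- *Sudakov's inequality.* If $\gamma$ is a standard Gaussian vector and $\mathbb E\sup_{y\in Y}\langle\gamma,y\rangle\le L$, then $Y$ has a $\theta$-net of size at most $\exp(CL^2/\theta^2)$.
- *Maurey's lemma.* The convex hull of $n$ points in a ball of radius $R$ has a $\theta$-net of size at most $n^{\lceil R^2/\theta^2\rceil}$.

## 3 A sparse density filtered complex

This section carries out the four steps and proves Theorem A. We fix

$$\delta=\frac{\epsilon}{4q+10},\qquad b=\lceil\log_2(62\sqrt\kappa)\rceil,\qquad\eta=2^{-bp-1}\delta,\qquad\Lambda=100q/\delta.$$

### 3.1 Choosing landmarks

Let $\omega_{ij}=k_i(4^{j-1})-k_i(4^j)>0$ be the amount by which the $i$th profile drops at scale $j$. By (3) we have $\omega_{i,j+1}\ge2^{-p}\omega_{ij}$. Put

$$\mu_j(y,r)=\sum_{i:\ \|x_i-y\|\le r2^j}\omega_{ij}.$$

**Definition 3.1.** A point $y\in\mathcal D$ is *heavy* at scale $j$ if $\mu_j(y,2)\ge\eta\,\mu_j(y,30)$. Scan the heavy points in order of index, and accept each one whose distance from all previously accepted points exceeds $4\cdot2^j$. If $c$ is accepted, the pair $(c,j)$ is a *site*.

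Heaviness is a version of the doubling condition used in analysis with non-doubling measures [21]. The first lemma says that sites pack as though the dimension were bounded, and that scales with no nearby site can be ignored.

**Lemma 3.1.** *Let $x\in\mathbb R^m$ and $j\in\mathbb Z$.*

1. *At most $1/\eta$ sites $(c,j)$ satisfy $\|c-x\|\le14\cdot2^j$.*
2. *If $\|x-c\|>5\cdot2^l$ for every site $(c,l)$ with $l<j$, then $f^j(x)>e^{-\delta}f(x)$.*

*Proof.* In the first part, the closed balls of radius $2\cdot2^j$ about these centers are disjoint, so $\sum_c\mu_j(c,2)\le\mu_j(x,16)$. Each summand is positive, and is at least $\eta\mu_j(c,30)\ge\eta\mu_j(x,16)$.

For the second part, write $r_i=r_i(x)$. Telescoping gives

$$f(x)-f^j(x)\le\sum_i\big(k_i(r_i^2)-k_i(4^{j-1})\big)_+\le\sum_{l<j}\ \sum_{i:\ r_i\le2^l}\omega_{il}.$$

Suppose the inner sum is nonempty for some $l$, and choose $y\in\mathcal D$ with $\|x-y\|\le2^l$. This point is not heavy at scale $l$, since otherwise a site would lie within $5\cdot2^l$ of $x$. Every index counted by $\mu_l(y,30)$ has $r_i\le31\sqrt\kappa\,2^l\le2^{l+b-1}$. Hence

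$$\sum_{i:\ r_i\le2^l}\omega_{il}\le\mu_l(y,2)\le\eta\mu_l(y,30)\le\eta2^{bp}\sum_{i:\ r_i\le2^{l+b-1}}\omega_{i,l+b}.$$

For fixed $i$, the terms in the last sum add up over $l$ to at most $k_i(r_i^2)$. Therefore $f(x)-f^j(x)\le\delta f(x)/2$, which proves the claim. □

There are infinitely many sites, but most belong to stretches of scales at which the data near the center do not change. Call a site $(c,j)$ *isolated* if no $y\in\mathcal D$ satisfies $2^j/\Lambda<\|y-c\|\le2^j\Lambda$.

**Lemma 3.2.** *At most $CN\log\Lambda$ sites are not isolated. If $(c,j)$ is isolated and $|l-j|\le1$, then $(c,l)$ is a site, and no other site of scale $l$ has its center within $2^j\Lambda$ of $c$.*

*Proof.* Working down from large $j$, choose nested sets $\mathcal D_{j+1}\subset\mathcal D_j\subset\mathcal D$, where $\mathcal D_j$ is maximal among subsets with pairwise distances greater than $2^j$. Let $t=\lceil\log_2(4\Lambda)\rceil$.

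Suppose that $y$ prevents the site $(c,j)$ from being isolated. Choose $c',y'\in\mathcal D_{j-t}$ within $2^{j-t}$ of $c,y$ respectively. Then $0<\|c'-y'\|\le2^{j+1}\Lambda$, and different sites of scale $j$ give different $c'$. Points of $\mathcal D_{j+t}$ are more than $2^{j+2}\Lambda$ apart. So those $c'$ which lie in $\mathcal D_{j+t}$ have distinct partners $y'$, none of them in $\mathcal D_{j+t}$. The number of non-isolated sites of scale $j$ is thus at most $2|\mathcal D_{j-t}\setminus\mathcal D_{j+t}|$. Summing over $j$ gives at most $4tN$.

Now let $(c,j)$ be isolated, and let $P$ be the set of data points within $2^j/\Lambda$ of $c$. For $y\in P$ and $|l-j|\le1$, both $\mu_l(y,2)$ and $\mu_l(y,30)$ are sums over exactly the points of $P$, so $y$ is heavy. The scan at scale $l$ accepts the first point of $P$ and no other point of $P$. Taking $l=j$ shows that this point is $c$. □

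**Definition 3.2.** There are two kinds of *landmark*.

- A *short* landmark is a non-isolated site $(c,j)$. Its inner and outer scales are both $j$.
- A *long* landmark is a maximal run of isolated sites $(c,j)$, $j_1\le j\le j_2$, where $j_1=-\infty$ and $j_2=\infty$ are allowed. Its inner scale is $j_1$ and its outer scale is $j_2$.

Every site belongs to exactly one landmark. Exactly one landmark has outer scale $\infty$, and every other long landmark is followed by a short one with the same center. The number of landmarks is therefore $n\le CN\log\Lambda$.

### 3.2 A nerve of linear size

Number the landmarks $v=1,\dots,n$ in nondecreasing order of outer scale. For a landmark with center $c$, inner scale $j_1$ and outer scale $j_2$, let $B_v$ be the open ball about $c$ of some radius $R_v\in[6\cdot2^{j_2},7\cdot2^{j_2}]$, with $B_n=\mathbb R^m$. Set

$$f_v=f^{j_1},\qquad S_v(a)=\{x\in B_v:f_v(x)>e^{-a}\},\qquad S(a)=\bigcup_vS_v(a).$$

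The *parent* $v^*$ is the first landmark after $v$ whose ball contains $B_v$, and $n^*=n$. Put $I_v=(v-\frac13,v^*+\frac13)$.

**Definition 3.3.** Let $\mathcal N$ be the nerve of the cylinders $I_v\times B_v$, and let $\mathcal N'$ be its $(q+1)$-skeleton.

The use of an extra coordinate to make a nerve sparse follows [11].

**Lemma 3.3.** *The following hold for every choice of radii.*

1. *The only neighbors in $\mathcal N$ of a long landmark $v$ are the short landmarks $v^-=(c,j_1-1)$ and $v^+=(c,j_2+1)$, when these scales are finite.*
2. *If $u<v$ and $B_u$ meets $B_v$, then $f_u\ge f_v$.*
3. *We have $S(a)\subset\mathcal L(a)\subset S(a+\delta)$.*

*Proof.* Let $v$ be long. No data point has distance from $c$ in $(2^{j_1}/\Lambda,2^{j_2}\Lambda]$. Suppose that $u\notin\{v,v^\pm\}$ has outer scale $l\le j_2+1$ and that $B_u$ meets $B_v$. The center of $u$ is within $21\cdot2^{j_2}$ of $c$, and hence within $2^{j_1}/\Lambda$. By the uniqueness in Lemma 3.2 we must have $l\le j_1-2$, which gives $B_u\subset B_{v^-}$. Then $u^*\le v^-<v$, so $I_u$ misses $I_v$. A landmark of outer scale greater than $j_2+1$ comes after $v^+\ge v^*$, so its interval also misses $I_v$. This proves the first part.

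For the second part, it suffices that the outer scale of $u$ be at most the inner scale of $v$. This follows from the ordering when $v$ is short, and from the preceding paragraph when $v$ is long.

The first inclusion in the third part holds because $f_v\le f$. For the other, fix $x$ and let $j\ge-\infty$ be the infimum of the scales of sites $(c,l)$ with $\|x-c\|\le5\cdot2^l$. Such sites exist for large $l$, and each belongs to a landmark whose ball contains $x$. As there are finitely many landmarks, one of these has inner scale at most $j$. For that landmark, $f_v(x)\ge f^j(x)>e^{-\delta}f(x)$ by Lemma 3.1. □

We choose the radii at random, as in the metric decompositions of [6].

**Lemma 3.4.** *For some choice of radii, $\mathcal N'$ has at most $6n(28/\eta)^{q+1}$ simplices.*

*Proof.* Choose the radii independently and uniformly in their intervals. Fix $v<n$, with center $c$ and outer scale $j$. Let $u>v$ be a neighbor other than $v^*$, with center $c'$ and outer scale $l\ge j$. Then $u<v^*$, so $B_u$ meets $B_v$ without containing it. Hence

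$$\big|R_u-\|c-c'\|\big|\le7\cdot2^j.\tag{4}$$

As $u$ ranges over $v<u<n$, the events (4) are independent, and have probability at most $14\cdot2^{j-l}$. By Lemma 3.1, at most $1/\eta$ of them are possible for each $l$. Their probabilities thus sum to at most $28/\eta$, and the expected number of $d$-element sets of events that all occur is at most $(28/\eta)^d/d!$.

A simplex with first vertex $v$ is determined by such a set, with $d\le q+1$, and by whether it contains $v^*$. Summing over $d$ and $v$ bounds the expected number of simplices as claimed. □

Fix such radii. For $y\in|\mathcal N|$ let $\tau(y)$ be the support of its barycentric coordinates, and let $O_\sigma=\{y:\sigma\subset\tau(y)\}$ be the open star of $\sigma$. Define

$$E_v(a)=O_v\times S_v(a),\qquad E(a)=\bigcup_vE_v(a)\subset|\mathcal N|\times\mathbb R^m.$$

**Lemma 3.5.** *The projection $\pi:E(a)\to S(a)$ is an isomorphism on homology.*

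*Proof.* Consider the open set $\tilde E=\bigcup_vI_v\times S_v(a)$. Fix $x$, and let $u<v$ be consecutive among the landmarks whose sets $S_v(a)$ contain $x$. If $u^*<v$, then $x\in B_{u^*}\cap B_v$, and Lemma 3.3 gives $x\in S_{u^*}(a)$, a contradiction. So $I_u$ meets $I_v$, and the fibers of $\tilde E\to S(a)$ are intervals. A partition of unity gives a section, onto which $\tilde E$ retracts linearly. This projection is therefore a homotopy equivalence.

Let $\chi$ be a partition of unity on $\bigcup_vI_v\times B_v$, with $\chi_v$ positive exactly on $I_v\times B_v$. The map $(t,x)\mapsto(\chi(t,x),x)$ carries $I_\sigma\times S_\sigma(a)$ to $O_\sigma\times S_\sigma(a)$. If $\sigma\notin\mathcal N$, both sets are empty. Otherwise the map is a homotopy equivalence, because it commutes with the projections to $S_\sigma(a)$ and both $I_\sigma$ and $O_\sigma$ are contractible. By Mayer–Vietoris, $\tilde E\to E(a)$ is an isomorphism on homology, and the lemma follows. □

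### 3.3 Convex cores

We next remove the dependence on $m$. The starting point is the quadratic lower bound behind the mean shift algorithm [13], which takes the place of the tangent Gaussian in [7, Lemma 3.1].

**Lemma 3.6.** *Let $B$ be a nonempty open convex subset of a ball of radius $7\cdot2^j$, let $l\ge j$, and let $0<\theta<1$. There are a set $Z\subset\bar B$ with $\log|Z|\le(q/\theta)^C$ and a continuous map $T:B\to B$ such that, for every $x\in B$,*

$$\operatorname{dist}(Tx,Z)<\theta2^j,\qquad f^l\ge f^l(x)\ \text{ on the segment }[x,Tx].$$

*Proof.* Rescale so that $j=0$, and use the notation of Section 2.1 for $f^l$. By convexity of the profiles, the strictly concave quadratic

$$g_x(z)=f^l(x)+\sum_i\hat\lambda_i(x)\big(s_i(x)-s_i(z)\big)$$

lies below $f^l$ and agrees with it at $x$. Its maximizer $M(x)$ over $\bar B$ depends continuously on $x$, and $f^l\ge g_x\ge f^l(x)$ on $[x,M(x)]$. Put

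$$Tx=(1-\theta/28)M(x)+(\theta/28)x\in B.$$

Then $\|Tx-M(x)\|\le\theta/2$, so it suffices to find $Z$ with $\operatorname{dist}(M(x),Z)<\theta/2$ for all $x$.

Let $\rho_i=\min_{\bar B}\hat r_i\ge\frac12$ and $J=28p\sqrt\kappa$. Since $\hat r_i$ varies by at most $14\sqrt\kappa$ on $\bar B$, we obtain from (3) that

$$\hat r_i(x)\le29\sqrt\kappa\,\rho_i,\qquad|\log\hat\lambda_i(x)-\log\hat\lambda_i(x')|\le\frac{J}{2\rho_i}\le J\tag{5}$$

for $x,x'\in\bar B$. Hence $B$ splits into at most $2J+1$ classes, on each of which $W$ varies by a factor of at most $2$. We construct $Z$ for each class and take the union.

Fix a class and a point $x_0$ in it. Scale $f$ so that the numbers $\nu_i=\hat\lambda_i(x_0)$ sum to $1$. Let $\operatorname{pr}$ be the nearest point projection onto $\bar B$. For $x$ in the class, $M(x)$ is the fixed point of

$$z\mapsto\operatorname{pr}(z+y_x(z)),\qquad y_x(z)=\frac1{2\kappa}\sum_i\hat\lambda_i(x)Q_i(x_i-z).$$

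Because $\frac12\le W(x)\le2$, this map is a contraction with ratio $1-1/(4\kappa)$.

Now fix $z\in\bar B$ and let $x$ vary in the class. We have $y_x(z)-y_{x_0}(z)=\sum_it_i(x)u_i$, where

$$u_i=\frac{Q_i(x_i-z)}{29\kappa\rho_i},\qquad t_i(x)=\tfrac{29}2\rho_i\big(\hat\lambda_i(x)-\nu_i\big).$$

By (5), $\|u_i\|\le1$ and $|t_i(x)|\le8J\max(\hat\lambda_i(x),\nu_i)$. Consequently $\sum_i|t_i(x)|\le24J$ and $|t_i(x)|\le8Je^J\nu_i$. For a standard Gaussian vector $\gamma$, it follows that

$$\sup_x\sum_it_i(x)\langle\gamma,u_i\rangle\le24J\sqrt{2J}+8Je^J\sum_i\nu_i\big(|\langle\gamma,u_i\rangle|-\sqrt{2J}\big)_+.$$

Each positive part has expectation at most $e^{-J}$, so the right side has expectation at most $CJ^{3/2}$. By Sudakov's inequality, the set of all $y_x(z)$ has a $\theta/(16\kappa)$-net $Y(z)$ of size at most $\exp(CJ^3\kappa^2/\theta^2)$.

Define $Z_0=\{x_0\}$ and

$$Z_{t+1}=\{\operatorname{pr}(z+y):z\in Z_t,\ y\in Y(z)\}.$$

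For each $x$ in the class, the distances $e_t=\operatorname{dist}(M(x),Z_t)$ satisfy

$$e_{t+1}\le\Big(1-\frac1{4\kappa}\Big)e_t+\frac\theta{16\kappa},\qquad\text{so that}\qquad e_t\le14e^{-t/(4\kappa)}+\frac\theta4.$$

For $t=\lceil4\kappa\log(57/\theta)\rceil$ this is less than $\theta/2$, while $\log|Z_t|\le CtJ^3\kappa^2/\theta^2$. □

For long landmarks a single point serves as the core.

**Lemma 3.7.** *Let $v$ be a long landmark with center $c$ and scales $j_1,j_2$, and let $l\ge j_1$. If $x\in B_v$ and $x'\in[c,x]$, then $f^l(x')\ge e^{-\delta}f^l(x)$.*

*Proof.* We compare term by term. First suppose that $\|x_i-c\|\le2^{j_1}/\Lambda$. By convexity, $s_i(x')\le\max(s_i(x),s_i(c))$. If $j_1=-\infty$, then $s_i(c)=0$ and the term does not decrease. Otherwise $k_i^l$ is affine and positive on $[0,4^{l-1}]$, so

$$k_i^l(s_i(c))\ge(1-4\kappa/\Lambda^2)k_i^l(0)\ge e^{-\delta}k_i^l(s_i(x)).$$

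All remaining data points satisfy $\|x_i-c\|>2^{j_2}\Lambda$. For these, $r_i(x')\le(1+14\sqrt\kappa/\Lambda)r_i(x)\le e^{\delta/p}r_i(x)$, and (3) applies. □

### 3.4 Concave approximations

For finite $j$ the gradient of $f^j$ is locally Lipschitz. The inequality $2sk''\le p\lambda$ shows that its second derivative, almost everywhere along each line, is bounded above by the quadratic form

$$H(x)=2p\sum_i\hat\lambda_i(x)n_in_i^T-2W(x)I,\qquad n_i=Q_i(x-x_i)/\hat r_i(x).\tag{6}$$

Since $\|n_i\|^2\le\kappa$, the first term is positive semidefinite with trace at most $2qW(x)$. All but at most $q$ eigenvalues of $H(x)$ are therefore at most $-2W(x)/(q+1)$. For Riesz kernels this is the $p$-plurisubharmonicity of Harvey and Lawson [15], and the next lemma is an instance of their Morse theoretic argument [16].

**Lemma 3.8.** *If $d>q$ and $a<a'$, then $H_d(\mathcal L(a))\to H_d(\mathcal L(a'))$ is zero.*

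*Proof.* Mollify $f^j$ for a very negative $j$, obtaining a smooth function uniformly close to $f$. The trace bound following (6) survives averaging, so the Hessian of this function has at most $q$ nonnegative eigenvalues at each point. This is an open condition. By [18, Corollary 6.8], it holds on the compact set $\mathcal L(a')$ for a Morse function $\tilde f$ arbitrarily close to $f$.

Choose a regular value $t$ with $\mathcal L(a)\subset\{\tilde f\ge t\}\subset\mathcal L(a')$. The critical points of $-\tilde f$ in the middle set have index at most $q$, so that set has the homotopy type of a cell complex of dimension at most $q$. □

**Lemma 3.9.** *Let $\theta=1/(Cq^3)$ with $C$ sufficiently large. On any open ball $U$ of radius $2\theta\cdot2^j$ there are at most $(4/\delta)^{q/2}$ concave functions whose maximum lies between $e^{-\delta}f^j$ and $f^j$.*

*Proof.* Rescale so that $j=0$. Let $x_0$ be the center of $U$, and put $W_0=W(x_0)$. Let $\Pi$ be the orthogonal projection onto the span of the top $\min(q,m)$ eigenvectors of $H(x_0)$. By the trace bound,

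$$H(x_0)\preceq2qW_0\Pi-\frac{2W_0}{q+1}I.$$

Since $\hat r_i\ge\frac12$, the function $\log\hat\lambda_i$ is $2p\sqrt\kappa$-Lipschitz and $n_i$ is $4\kappa$-Lipschitz. It follows that $\|H(x)-H(x_0)\|=O(q^2\theta W_0)$ on $U$. Our choice of $\theta$ therefore gives $H(x)\preceq2qW_0\Pi$ and $W_0\le2W(x)$ on $U$. Hence

$$g_z(x)=f^j(x)-qW_0\|\Pi x-z\|^2$$

is concave on $U$ for every $z$.

Let $z$ range over a $\sqrt\delta/(3q)$-net for $\Pi U$. By comparing volumes, there is one of size at most $(1+12q\theta/\sqrt\delta)^q\le(4/\delta)^{q/2}$. The last inequality in (3) gives $W(x)\le2pf^j(x)$. So for the net point $z$ nearest to $\Pi x$, we have $g_z(x)\ge(1-\delta/2)f^j(x)$. □

### 3.5 The filtered complex

Fix $\theta$ as in Lemma 3.9, and let $\sigma\in\mathcal N'$. By Lemma 3.3,

$$S_\sigma(a)=\{x\in B_\sigma:f_{\max\sigma}(x)>e^{-a}\}.$$

If all vertices of $\sigma$ are short, apply Lemma 3.6 to $B_\sigma$ and $f_{\max\sigma}$, with $j$ the scale of $\min\sigma$, to obtain $Z_\sigma$ and $T_\sigma$. If $\sigma$ contains a long landmark with center $c$, then by Lemma 3.3 all its balls are centered at $c$. In that case take $Z_\sigma=\{c\}$ and $T_\sigma\equiv c$. In both cases, using Lemma 3.7 for the second,

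$$x\in S_\sigma(a)\ \Longrightarrow\ [x,T_\sigma x]\subset S_\sigma(a+\delta).\tag{7}$$

For $v\in\tau\in\mathcal N'$ we define an open convex *core* $K_{\tau,v}\subset B_v$, together with a list of pairs $(U,g)$.

- If $v$ is short of scale $j$, let $K_{\tau,v}$ be the intersection of $B_v$ with the open $\theta2^j$-neighborhood of the convex hull of $\bigcup_{v\in\sigma\subset\tau}Z_\sigma$. That hull lies in $\bar B_v$. By Maurey's lemma, the core is covered by $\exp(q^C)$ open balls $U$ of radius $2\theta\cdot2^j$. List each $U$ with each of the functions $g$ from Lemma 3.9.
- If $v$ is long, let $K_{\tau,v}=U$ be a small ball about its center, independent of $\tau$, on which $f_v$ varies by a factor of at most $e^\delta$. List $U$ with the constant function $g=\inf_Uf_v$.

The cores increase with $\tau$, and

$$T_\sigma(B_\sigma)\subset K_{\tau,v}\qquad\text{whenever }v\in\sigma\subset\tau.\tag{8}$$

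A large landmark may have arbitrarily many small neighbors. The core $K_{\tau,v}$ only involves those in $\tau$, which is why its covering number stays bounded.

For each index $\alpha=(\tau,v,U,g)$ we have an open convex set

$$G_\alpha(a)=\{x\in K_{\tau,v}\cap U:g(x)>e^{-a}\}\subset S_v(a).$$

Write $O'_\tau=O_\tau\cap|\mathcal N'|$ and $\bar a=\delta\lfloor a/\delta\rfloor$.

**Definition 3.4.** Let $X'(a)$ be the nerve of the sets $O'_\tau\times G_\alpha(\bar a)$, and let $X'$ be the resulting filtered complex. List its $(q+1)$-simplices in order of weight, and keep each one whose boundary is not a linear combination of the boundaries of earlier ones. Let $X$ consist of these simplices together with the $q$-skeleton of $X'$.

For each simplex $\xi\in X'$, choose a point $z_\xi\in\bigcap_{\alpha\in\xi}G_\alpha(w(\xi))$. As in [3, 7], let $\phi$ be the map which is linear on the barycentric subdivision and sends the barycenter of $\xi$ to $z_\xi$. Suppose that a point of $|X'(a)|$ has its largest barycentric coordinate at $\alpha$. By convexity, its image under $\phi$ lies in $G_\alpha(\bar a)$. In particular $\phi(|X'(a)|)\subset\mathcal L(a)$.

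The following is Theorem A.

**Theorem 3.1.** *The complex $X$ has at most $\exp(q^C)\epsilon^{-(q+2)^2/2}N$ simplices, and $\phi_*:H_*(X(a))\to H_*(\mathcal L(a))$ is an $\epsilon$-interleaving.*

*Proof.* We begin with the size. The simplices $\tau$ occurring in the vertices of one simplex of $X'$ have intersecting stars, so they are all faces of a single simplex of $\mathcal N'$. At most $\exp(q^C)\delta^{-q/2}$ indices $\alpha$ are attached to the faces of a given simplex, and a simplex of $X$ has at most $q+2$ vertices. By Lemmas 3.2 and 3.4, $\mathcal N'$ has at most $\exp(q^C)\delta^{-(q+2)}N$ simplices. Multiplying these bounds gives the stated size.

Next let $A_v(a)$ be the union of the sets $O'_\tau\times G_\alpha(a)$ over the indices $\alpha$ with landmark $v$, and put $A(a)=\bigcup_vA_v(a)$. Then $A_v(a)$ is open in $A(a)$ and is contained in $E_v(a)$. For $y\in O'_v$, the construction gives

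$$(y,x)\in A_v(a)\ \Longrightarrow\ x\in K_{\tau(y),v}\cap S_v(a)\ \Longrightarrow\ (y,x)\in A_v(a+\delta).\tag{9}$$

Fix $\sigma\in\mathcal N'$. We deform $E_\sigma(a)=O_\sigma\times S_\sigma(a)$ in two stages. First move $x$ linearly to $T_\sigma x$, and then move $y$ linearly to the barycenter of $\sigma$. By (7), the deformation takes place in $E_\sigma(a+\delta)$. By (8) and (9), it ends in $A_\sigma(a+2\delta)$.

A point that starts in $A_\sigma(a)$ stays in $A_\sigma(a+2\delta)$ throughout. Indeed, in the first stage both $x$ and $T_\sigma x$ lie in the convex set $K_{\tau(y),v}$ for every $v\in\sigma$. In the second stage the first coordinate stays in $O'_\sigma$, so (8) continues to apply. Therefore $H_*(E_\sigma,A_\sigma)$ is $2\delta$-trivial. If $\sigma\notin\mathcal N$, both spaces are empty.

For $d\le q$, consider the composite

$$H_d(A(\bar a))\to H_d(A(a))\to H_d(E(a))\xrightarrow{\ \pi_*\ }H_d(S(a))\to H_d(\mathcal L(a)).\tag{10}$$

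The first map is a $\delta$-interleaving, and the second is a $4(q+2)\delta$-interleaving by Lemma 2.1. The third is an isomorphism by Lemma 3.5, and the last is a $\delta$-interleaving by Lemma 3.3. The parameters add up to $\epsilon$.

The sets $O'_\tau\times G_\alpha(\bar a)$ form an open cover of $A(\bar a)$, in which every nonempty intersection is the product of an open star and a convex set. So a partition of unity $\chi:A(\bar a)\to|X'(a)|$ induces an isomorphism on homology, naturally in $a$. If $\alpha$ maximizes $\chi_\alpha(y,x)$, then both $x$ and $\phi(\chi(y,x))$ lie in the convex set $G_\alpha(\bar a)$. Thus $\phi\chi$ is linearly homotopic to $\pi$ within $\mathcal L(a)$, and $\chi_*$ identifies (10) with $\phi_*$.

Finally, $X(a)$ and $X'(a)$ have the same cycles and boundaries in degrees at most $q$, which proves the theorem in those degrees. In higher degrees $X(a)$ has no cycles, and the zero maps form an interleaving by Lemma 3.8. □

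## 4 Other kernels and higher dimensional examples

We now reduce general profiles to those of finite order, and then give examples showing why the hypotheses are needed.

### 4.1 Gaussian and other convex profiles

Any profile can be written as $k(s)=\int_s^\infty\lambda$, with $\lambda\ge0$ nonincreasing. For an integer $\beta\ge1$, set

$$k_\beta(s)=\beta\int_0^1k(ts)t^{\beta-1}dt.$$

Then

$$-k_\beta'(s)=\beta\int_0^1\lambda(ts)t^\beta dt=\beta s^{-\beta-1}\int_0^s\lambda(u)u^\beta du.$$

The two expressions show that $k_\beta$ has order $2\beta+2$. We also have $k_\beta\ge k$. Since $k(ts)\to k(s)$ uniformly in $s$ as $t\to1$, the functions $k_\beta$ converge uniformly to $k$ as $\beta\to\infty$.

*Proof of Theorem B.* Let $\zeta=\epsilon d_0/6$, and choose a profile $\tilde k$ of finite order with $k\le\tilde k\le k+\zeta$. The corresponding estimator satisfies $f\le\tilde f\le f+\zeta$. For $a\le1-\log d_0$ we have $e^{-a}(e^{\epsilon/2}-1)\ge\zeta$, so its superlevel sets satisfy

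$$\tilde{\mathcal L}(a-\epsilon/2)\subset\mathcal L(a)\subset\tilde{\mathcal L}(a).\tag{11}$$

Let $\tilde X$ be the complex given by Theorem A for $\tilde f$ and $\epsilon/2$, and put $X(a)=\tilde X(a-\epsilon/2)$. Composing its interleaving maps with (11) gives the maps in (2). For $a\le-\log d_0$, both composites are defined and equal the persistence maps.

For the Gaussian we may rescale so that $k(s)=e^{-s}$. Put $s_0=\lceil\log(2/\zeta)\rceil\ge3$, and define $\tilde k(s)=\int_s^\infty\tilde\lambda$ by

$$\tilde\lambda(s)=\begin{cases}e^{-s}&s\le s_0,\\ e^{-s_0}(s/s_0)^{-s_0}&s\ge s_0.\end{cases}$$

The function $s^{s_0}e^{-s}$ increases up to $s_0$ and decreases afterwards. Hence $\tilde k$ has order $2s_0$ and $\tilde k\ge k$. Moreover,

$$\tilde k-k\le\int_{s_0}^\infty\tilde\lambda\le2e^{-s_0}\le\zeta.$$

Substituting $q=2s_0\kappa$ into Theorem A gives the stated constant. □

*Proof of Theorem C, part 1.* If $k$ is doubling, then $k>0$ and

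$$s\lambda(s)\le2\big(k(s/2)-k(s)\big)\le2Dk(s).$$

Integrating gives $k(ts)\le t^{-2D}k(s)$ for $0<t\le1$. For large $\beta$ it follows that

$$k\le k_\beta\le\frac\beta{\beta-2D}\,k\le e^{\epsilon/2}k.$$

With $\tilde k=k_\beta$, the inclusions (11) hold for every $a$, and we conclude as above. □

### 4.2 The regular simplex

*Proof of Theorem C, part 2.* Let $d=\lfloor(N-1)/2\rfloor-1\ge1$, and choose $t>1$ with

$$\frac{td}{d+1}<\frac{d+1}{d+2}.$$

There is an $s>0$ with $k(s)>Ne^\epsilon k(ts)$, since iterating the opposite inequality would show that $k$ is doubling. Let $x_i=he_i\in\mathbb R^N$, where the $e_i$ are the standard basis vectors and $h^2=s(d+1)/d$.

Let $V(r)$ be the union of the closed balls of squared radius $r$ about the data. Any $j+1$ of these balls have a common point exactly when $r\ge h^2j/(j+1)$. The nerve is therefore the $d$-skeleton of an $(N-1)$-simplex for both $r=s$ and $r=ts$. So $H_d(V(s))\to H_d(V(ts))$ is an isomorphism between spaces of dimension

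$$\binom{N-1}{d+1}\ge\frac{2^{N-1}}N.$$

For $a=-\log k(s)$, the choice of $s$ gives

$$V(s)\subset\mathcal L(a)\subset\mathcal L(a+\epsilon)\subset V(ts).$$

By (2), the isomorphism factors through $H_d(X(a+\epsilon))$. Hence $X$ has at least $2^{N-1}/N$ simplices of dimension $d$. □

### 4.3 Unbounded condition numbers

**Example 4.1.** Let $k$ be any profile with $k(0)=1$, let $m\ge2$, and suppose that $\epsilon<\log(m/(m-1))$. Consider the sum of $N=mn$ kernels

$$f(y_1,\dots,y_m)=\sum_{l=1}^m\sum_{j=1}^nk\Big(M(y_l-j)^2+M^{-1}\sum_{l'\ne l}y_{l'}^2\Big).$$

As $M\to\infty$, its value at each point of $\{1,\dots,n\}^m$ tends to $m$. On the boundary of the unit cube centered at such a point, it is at most $m-1+o(1)$. For large $M$ and a suitable $a$, the grid points therefore lie in $\mathcal L(a)$ and in distinct components of $\mathcal L(a+\epsilon)$. Any complex satisfying (2) then has at least $(N/m)^m$ vertices. Without a bound on $\kappa$, linear size fails already in the plane.

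## 5 Conclusions and open questions

We have extended the interleaving theorem of [7] to arbitrary convex profiles with varying bandwidths and metrics of bounded condition number, using a complex of linear size in every dimension. With that size, the density cutoff can be removed exactly for doubling profiles. Some questions remain.

- Unlike the complex of [7], ours is not an alpha complex, and $\phi$ need not be an embedding. We do not know whether an embedded complex of linear size exists.
- The constants have not been optimized, and are too large for direct computation. In particular, it would be useful to know whether the exponent $(q+2)^2/2$ can be made linear in $q$.
- Our bounds concern size, and we have not analyzed the running time of the construction. The nets in Lemma 3.6 are the main step that would have to be made effective.
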